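# Every smooth dictionary of discriminator features leaves GANs with bad local minima in dimension two or more

Claude

*Autonomous unpublished manuscript*

## Abstract

When the discriminator of a generative adversarial network (GAN) is a linear combination of predefined features, the first-order primal-dual algorithm is known to reach a stationary solution. One would hope that this solution approaches the data as features are added. We show that this fails even at local minima. For data in a cube of dimension $d\ge2$, and for every dictionary whose features have square-summable $C^{10}$ norms, there is a smooth data density for which some local minimum stays a fixed distance from the data as the number $n$ of features grows. The same holds for smooth random features. If the dictionary separates densities, bad local minima occur for an open and dense set of data distributions. They survive for arbitrarily many generated points, and they hold the algorithm forever when it starts nearby with a small generator stepsize. Neither the dimension assumption nor the smoothness assumption can be dropped. For $d=1$, a smooth dictionary achieves the optimal error $\mathcal O(1/n)$ at every local minimum. In any dimension, increasingly rough features achieve the optimal error $\mathcal O(n^{-1/d})$ on regular densities.

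## 1 Introduction

A GAN (Goodfellow et al., 2014) learns a distribution by letting a generator play against a discriminator. For general smooth min-max problems, even finding a stationary point takes exponentially many queries (Bernasconi et al., 2026), so convergence guarantees need structure. Anonymous (n.d.) obtain one by making the discriminator a linear combination of $n$ predefined features. They show that alternating gradient steps then approach stationarity at a sublinear rate. They defend the restriction on the grounds that a large basis can approximate any function, and their experiments show better samples with more features.

How far can this guarantee be pushed? How many features make every local solution close to the data? Can a well-chosen dictionary, together with a very flexible generator, turn convergence to stationarity into convergence to the data?

In this work we answer these questions for smooth dictionaries. Our contributions are the following. 1) In dimension $d\ge 2$, no smooth dictionary, in the sense of Section 2.2, drives the error of all local minima to zero. If the dictionary separates densities, the failure occurs for an open and dense set of data distributions and is stable under the primal-dual algorithm with small stepsizes. For Gaussian kernels the worst-case error has a positive lower bound independent of the bandwidth. 2) We give two bases for which every local minimum has the smallest possible error up to a constant. One is a smooth dictionary on an interval. The other works for regular densities in any dimension, and its derivatives grow with $n$.

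Earlier work falls into three groups. The first studies global minimizers. With fixed features the GAN loss is a squared maximum mean discrepancy (Gretton et al., 2012; Li et al., 2015), and its global minimizers match the feature means of the data (Liu et al., 2017). This does not describe the points that gradient methods can reach.

The second group proves global guarantees under additional structure. Arbel et al. (2019) analyze the gradient flow for smooth kernels under a condition along the trajectory, and propose injecting noise. Chizat & Bach (2018) use homogeneity, which lets particles change their weights. No et al. (2021) exclude spurious stationary points for certain wide two-layer generators. Singular Coulomb kernels are treated by Unterthiner et al. (2018) and Boufadène & Vialard (2023). Chizat et al. (2026) obtain global rates in the Coulomb case and local rates for smoother Sobolev kernels.

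The last group exhibits failures. Closest to us are Becker et al. (2022), who find stable bad equilibria for the Gaussian kernel in a model with finitely many generated points near well-separated data points. Our result covers every sufficiently smooth kernel that separates densities, with no symmetry assumption. It is uniform in the number of generated points, and it allows both the data and the initial sampling distribution to have positive densities. We know of no earlier impossibility result of this generality.

The paper is organized as follows. Section 2 sets up the problem. Section 3 presents the construction and the lower bounds, and Section 4 gives the two positive examples. Complete proofs are in the appendix.

## 2 GANs with predefined features and their local solutions

### 2.1 The min-max problem

Let $\Omega=[0,1]^d$. The data distribution $\nu$ and the generated distribution $\mu$ are probability measures on $\Omega$. We measure error in the Wasserstein distance $W_1$, which also defines the topology on distributions. A feature map is a continuous map $F$ from $\Omega$ to $\mathbb R^n$ or to a real Hilbert space. Its kernel is $K(x,y)=\langle F(x),F(y)\rangle$. After rescaling, equation 7 of Anonymous (n.d.) reads

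$$\min_\mu\max_Y\ \langle g(\mu),Y\rangle-\tfrac12\|Y\|^2,\qquad g(\mu)=\int F\,d(\mu-\nu).\tag{1}$$

The loss is $\Phi(\mu)=\frac12\|g(\mu)\|^2$, and the optimal discriminator is $u_\mu(x)=\langle g(\mu),F(x)\rangle$. Both depend on $F$ only through $K$, and

$$\Phi(\mu')-\Phi(\mu)=\int u_\mu\,d(\mu'-\mu)+\tfrac12\Big\|\int F\,d(\mu'-\mu)\Big\|^2.\tag{2}$$

We call $\mu$ a *local minimizer* if $\Phi(\mu')\ge\Phi(\mu)$ for all $\mu'$ sufficiently close to $\mu$ in $W_\infty$. Thus the generator may move and split its mass freely over short distances. This is the usual notion for interaction energies (Balagué et al., 2013). Our object of study is

$$\mathcal E(F,\nu)=\sup\{W_1(\mu,\nu):\ \mu\text{ is a local minimizer of }\Phi\}.$$

Every point $x$ in the support of a local minimizer $\mu$ is a local minimizer of $u_\mu$. Otherwise, move a fraction $\varepsilon$ of the mass near $x$ to a nearby point where $u_\mu$ is lower. By equation 2 the loss changes by $-c\varepsilon+\mathcal O(\varepsilon^2)$ with $c>0$.

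A generator with $k$ seeds has outputs $X=(x_1,\dots,x_k)\in\Omega^k$ and distribution $\mu_X=\frac1k\sum_a\delta_{x_a}$. With these outputs as its parameters, the gradient primal-dual algorithm is

$$x_a^{r+1}=\operatorname{proj}_\Omega\big(x_a^r-\eta\nabla\langle Y^r,F\rangle(x_a^r)\big),\qquad Y^{r+1}=(1-\rho)Y^r+\rho\,g(\mu_{X^{r+1}}),\tag{3}$$

where $0<\rho\le1$. This is equation 10 of Anonymous (n.d.) with $\eta=1/(k\beta)$.

### 2.2 Smooth dictionaries

Write $\|F\|_{C^2}\le L$ if $F$, $DF$ and $D^2F$ have norm at most $L$ everywhere. A sequence $F^n:\Omega\to\mathbb R^n$ is *smooth* if $\|F^n\|_{C^2}\le L$ for some fixed $L\ge1$, and its kernels converge uniformly to the kernel of a feature map $F$ of class $C^{10}$. By a *smooth dictionary* we mean one of the following two examples.

(i) A list of features with $\sum_j\|F_j\|_{C^{10}}^2<\infty$. Here $F^n=(F_1,\dots,F_n)$, and $F$ takes values in $\ell_2$.

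(ii) Independent copies $\varphi_j$ of a random feature $\varphi$ with $\boldsymbol E\|\varphi\|_{C^{10}}^2<\infty$. Here $F^n=n^{-1/2}(\varphi_1,\dots,\varphi_n)$, and $F(x)$ is the random variable $\varphi(x)\in L^2$. The sequence is smooth almost surely, by dominated convergence and the uniform law of large numbers. Cosine, tanh and softplus units with Gaussian weights are all of this type.

We call $F$, and the sequence, *complete* if $\sigma=0$ is the only continuous function with $\int\sigma\,dx=0$ and $\int F\sigma\,dx=0$. Equivalently, the limiting features distinguish any two continuous probability densities.

## 3 Trap design and non-convergence analysis

### 3.1 Trap description

A *trap* for $(F,\nu)$ is a finitely supported distribution $\mu^*$ such that each of its atoms $x$ is an interior point with

$$\nabla u_{\mu^*}(x)=0,\qquad\nabla^2u_{\mu^*}(x)\succ0.$$

Since $u_{\mu^*}\ne0$, a trap has positive loss. By equation 2 it is a strict local minimizer, and splitting its atoms only raises the loss.

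At small scales, smooth features behave like polynomials, as in the flat limit of kernel interpolation (Driscoll & Fornberg, 2002). We therefore begin with a polynomial that has many wells for its degree.

**Lemma 1.** *For every $d\ge2$ there are a polynomial $U$ of degree five on $\mathbb R^d$ and a finite set $S$ with the following properties. On $S$ we have $\nabla U=0$ and $\nabla^2U\succ0$. No nonzero polynomial of degree at most four vanishes on $S$ together with its gradient.*

In the plane we take

$$U(x,y)=(x^2+y^2-10)(x^3-3xy^2)+\tfrac{35}4(x^2+y^2)^2-180(x^2+y^2),\tag{4}$$

which has six local minimizers that do not lie on a conic.

Suppose the generator sits on a small copy of $S$. The last property in Lemma 1 lets the data differ from it in any direction among the moments of order at most five. We use this freedom to make the optimal discriminator a small copy of $U$. This requires the features to see all those moments. Let $A=\{\alpha\in\mathbb Z_{\ge0}^d:1\le|\alpha|\le5\}$. Call interior points $a_1,\dots,a_J$ *independent* if the vectors $\partial^\alpha F(a_j)$, for $\alpha\in A$ and $j\le J$, are linearly independent.

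**Lemma 2.** *If $F$ is complete and of class $C^{10}$, then any nonempty open sets $O_1,\dots,O_J\subset\Omega$ contain independent points $a_j\in O_j$.*

In the next two lemmas the sample space may be any compact set $D\subset\mathbb R^d$, with the same definitions.

**Lemma 3.** *(Trap Lemma) Let $d\ge2$, and let $F$ be of class $C^6$ near independent points $a_1,\dots,a_J$. Fix $p_j>0$ and $q_j\in\mathbb R$ with $\sum p_j=1$ and $\sum q_j=0$. For every sufficiently small $h>0$ there are a data distribution and a trap for it of the form*

$$\nu_h=\sum_jp_j\nu_{h,j},\qquad\mu_h=\sum_j(p_j+h^{11/2}q_j)\mu_{h,j}.$$

*The probability measures $\nu_{h,j}$ and $\mu_{h,j}$ are supported within distance $\mathcal O(h)$ of $a_j$. Their images under $x\mapsto(x-a_j)/h$ converge, as $h\to0$, to two different distributions that depend only on $d$.*

### 3.2 Non-convergence analysis

Traps persist under changes of the features, the data and the number of generated points.

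**Lemma 4.** *(Stability Lemma) Let $\mu^*$ be a trap for $(F,\nu)$, with $F$ of class $C^2$ near its atoms. For all $\varepsilon>0$ and $L\ge1$ there is $\kappa>0$ such that the following holds for every problem $(F',\nu')$ with $\sup|K'-K|\le\kappa$ and $W_1(\nu',\nu)\le\kappa$.*

*(a) The loss $\Phi'$ has a local minimizer supported in the interior of $D$ and within distance $\varepsilon$ of $\mu^*$. For every $k\ge1/\kappa$, the function $X\mapsto\Phi'(\mu_X)$ has a local minimizer with $W_1(\mu_X,\mu^*)\le\varepsilon$.*

*(b) Suppose $D=\Omega$ and $\|F'\|_{C^2}\le L$. If $W_1(\mu_{X^0},\mu^*)\le\kappa$, $\|Y^0\|\le2L$ and $0<\eta\le\kappa\rho$, then the iterates of equation 3 satisfy $W_1(\mu_{X^r},\mu^*)\le\varepsilon$ for all $r$.*

We can now state the main result.

**Theorem 1.** *Let $d\ge2$ and let $(F^n)$ be smooth and complete. For every $\nu$ in an open and dense set of distributions there are $\delta,\kappa>0$ and a distribution $\mu^*$ with the following property. Take any $n,k\ge1/\kappa$ and any data $\nu'$ with $W_1(\nu',\nu)\le\kappa$. In the problem $(F^n,\nu')$, call $\mu$ bad if*

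$$W_1(\mu,\nu')\ge\delta\quad\text{and}\quad\Phi(\mu)\ge\delta.\tag{5}$$

*(a) There is a bad local minimizer, both among all distributions and among generators with $k$ seeds.*

*(b) If $W_1(\mu_{X^0},\mu^*)\le\kappa$, $\|Y^0\|\le2L$ and $0<\eta\le\kappa\rho$, then every iterate of equation 3 is bad.*

**Remark 1 (realizable data and random initialization).** For large $k$, the data $\nu'$ may be the empirical distribution of $k$ samples from $\nu$, which the generator can fit exactly. The initial points may be sampled from any distribution within $\kappa/2$ of $\mu^*$, including smooth positive densities. The hypotheses on $\nu'$ and $X^0$ then hold with probability tending to one as $k\to\infty$.

**Remark 2 (network generators).** Suppose a network with values in $\Omega$, continuous in its weights, maps the $k$ seeds to the minimizer in part (a). Then its weights are a bad local minimizer too. Part (b) concerns only the parametrization in equation 3.

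Call $\nu$ *regular* if it has a density whose extension to $\mathbb R^d$, even and $2$-periodic in each variable, is positive and $C^2$. Regular distributions are dense, because they include all smooth positive densities that are constant near the boundary. The next statement does not assume completeness.

**Corollary 1.** *For $d\ge2$ and every smooth dictionary there is a regular $\nu$ with $\liminf_n\mathcal E(F^n,\nu)>0$, almost surely in case (ii).*

The size of the gap depends on the dictionary. For Gaussian kernels, tuning the bandwidth cannot make it vanish.

**Corollary 2.** *For each $d\ge2$ there is $c_d>0$ with the following property. For every $\sigma>0$ there is a distribution $\nu_\sigma$ such that $\liminf_n\mathcal E(F^n,\nu_\sigma)\ge c_d$ whenever the kernels of $F^n$ converge uniformly to $K_\sigma(x,y)=\exp(-\|x-y\|^2/\sigma^2)$.*

## 4 Examples

We now give two bases for which all local minimizers are good. The benchmark is a classical bound. By Carathéodory's theorem, for any $n$ continuous features some distribution with at most $n+1$ atoms has zero loss. If $\nu$ has a bounded density, balls of radius $cn^{-1/d}$ around these atoms carry at most half its mass, for a small constant $c$. Hence

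$$\mathcal E(F,\nu)\ge c(\nu)\,n^{-1/d}\qquad\text{for every }F:\Omega\to\mathbb R^n.\tag{6}$$

### 4.1 GANs on an interval

**Theorem 2.** *Let $d=1$ and $F_j(x)=c_j(1+x)^j$ for $1\le j\le n$, with arbitrary $c_j\ne0$. For every $\nu$, every local minimizer has zero loss. Consequently $\mathcal E(F,\nu)\le C/n$ for an absolute constant $C$.*

With $c_j=1/j!$ these features form a smooth dictionary. The dimension threshold in Corollary 1 is therefore exact.

### 4.2 GANs with increasingly rough features

Give $\mathbb T=(\mathbb R/2\mathbb Z)^d$ its uniform probability measure. Let $J_N$ be a product of Jackson kernels (DeVore & Lorentz, 1993). It is a nonnegative trigonometric polynomial, even and of degree at most $N$ in each variable. It satisfies $\int J_N=1$ and $\int\|x\|^2J_N(x)\le C_d/N^2$. For $\omega\in\{0,\dots,N\}^d\setminus\{0\}$, let $|\omega|_0$ be the number of nonzero entries, and put

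$$F_\omega(x)=2^{|\omega|_0/2}\,\frac{\widehat J_N(\omega)}{\pi\|\omega\|}\prod_{i=1}^d\cos(\pi\omega_ix_i).\tag{7}$$

These $n=(N+1)^d-1$ features define a band-limited Coulomb kernel.

**Theorem 3.** *For every $d\ge1$ and every regular $\nu$, the features in equation 7 satisfy $\mathcal E(F,\nu)\le C(\nu)\,n^{-1/d}$.*

Together with equation 6, this shows that $\Theta(\delta^{-d})$ features are necessary and sufficient to bring all local minimizers within $\delta$ of a regular distribution. By Corollary 1, no single smooth dictionary achieves this for all regular distributions when $d\ge2$.

## 5 Conclusion

The stationarity guarantee for GANs with predefined features cannot be upgraded to recovery of the data by enlarging a smooth dictionary, once the dimension is at least two. The ability to separate densities is what supplies the independent derivatives from which a trap is built. Our traps may be shallow, and we do not claim that a standard initialization reaches them. It remains open how much smoothness is compatible with the absence of traps.

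## References

Anonymous. Understand the dynamics of GANs via primal-dual optimization. Manuscript under double-blind review, n.d.

M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. In *NeurIPS*, 2019.

D. Balagué, J. A. Carrillo, T. Laurent, and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.

E. Becker, P. Pandit, S. Rangan, and A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. In *NeurIPS*, 2022.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. *arXiv:2605.13806*, 2026.

S. Boufadène and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. Preprint, 2023.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In *NeurIPS*, 2018.

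L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. Preprint, 2026.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 2002.

I. Goodfellow et al. Generative adversarial nets. In *NIPS*, 2014.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

Y. Li, K. Swersky, and R. Zemel. Generative moment matching networks. In *ICML*, 2015.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

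S. Liu, O. Bousquet, and K. Chaudhuri. Approximation and convergence properties of generative adversarial learning. *arXiv:1705.08991*, 2017.

A. No, T. Yoon, S. Kwon, and E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. *arXiv:2102.07541*, 2021.

T. Unterthiner et al. Coulomb GANs: Provably optimal Nash equilibria via potential fields. In *ICLR*, 2018.

## A Analysis of the traps

### A.1 Proof of Lemma 1

Call a polynomial *singular* on a set if it vanishes there together with its gradient.

#### A.1.1 The plane

The polynomial in equation 4 is even in $y$ and invariant under the rotation $R$ by $2\pi/3$. Direct differentiation gives

$$\partial_xU(x,0)=5x(x-3)(x+4)(x+6),\qquad\partial_y^2U(x,0)=-4x^3+35x^2+60x-360.$$

Thus $(3,0)$ and $(-4,0)$ are critical points, with Hessians $\operatorname{diag}(945,27)$ and $\operatorname{diag}(280,216)$. Let $S$ be the union of their orbits under $R$. These six points form a strictly convex hexagon, since $3>4\cos(\pi/3)$ and $4>3\cos(\pi/3)$. No three are collinear, so any five lie on a unique conic, which is irreducible.

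No conic contains all six. Otherwise uniqueness would give $Q\circ R=\lambda Q$ for its real equation $Q$. Then $\lambda^3=1$, so $\lambda=1$. An invariant quadratic has the form $a+b(x^2+y^2)$, and it cannot vanish at both radii $3$ and $4$ unless it is zero.

Let $P$ have degree at most four and be singular on $S$. It meets the conic through any five of the points with total multiplicity at least $10>4\cdot2$. By Bézout's theorem that conic divides $P$. There are six distinct such conics, so $P=0$.

#### A.1.2 Induction on the dimension

Suppose $(U,S)$ works in dimension $d$. No nonzero polynomial of degree at most two vanishes on $S$, because its square would be singular there. On $\mathbb R^d\times\mathbb R$ define

$$P_0=(z^2-1)^2,\qquad U_\varepsilon(x,z)=U(x)+P_0-8\varepsilon zx_1^2.$$

The points $(s,\pm1)$, $s\in S$, are nondegenerate local minimizers of $U_0$. By the implicit function theorem they move smoothly to a set $S_\varepsilon$ of nondegenerate local minimizers of $U_\varepsilon$. Since $P_0''(\pm1)=8$, the last coordinate of $(s,\pm1)$ moves with initial velocity $s_1^2$, where $s_1$ is the first coordinate of $s$.

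Let $T_\varepsilon$ map a polynomial of degree at most four to its values and gradients on $S_\varepsilon$. We must show that $T_\varepsilon$ is injective for small $\varepsilon>0$.

First, $\ker T_0$ is spanned by $P_0$. Indeed, if $T_0P=0$, then $P(\cdot,\pm1)=0$ by the induction hypothesis. So $P=(z^2-1)Q$ with $\deg Q\le2$. The condition on $\partial_zP$ says that $Q(\cdot,\pm1)$ vanishes on $S$, and hence identically. Thus $Q$ is a constant multiple of $z^2-1$.

Suppose that $T_\varepsilon P_\varepsilon=0$ with $P_\varepsilon\ne0$ along a sequence $\varepsilon\to0$. We have $T_\varepsilon-T_0=\mathcal O(\varepsilon)$, and $T_0$ is injective on a complement of its kernel. We may therefore normalize so that $P_\varepsilon=P_0+\mathcal O(\varepsilon)$. Along a subsequence, $(P_\varepsilon-P_0)/\varepsilon\to P_1$. The first-order terms of $T_\varepsilon P_\varepsilon=0$ give

$$P_1(s,\pm1)=0,\qquad\partial_zP_1(s,\pm1)=-8s_1^2\qquad(s\in S).$$

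For a univariate polynomial $v$ of degree at most four, the coefficient of $z^3$ equals $\frac14[v'(1)+v'(-1)-v(1)+v(-1)]$. The coefficient of $z^3$ in $P_1$ is an affine function $\ell(x)$, so $\ell(s)=-4s_1^2$ on $S$. Then the nonzero quadratic $\ell(x)+4x_1^2$ vanishes on $S$, a contradiction. □

### A.2 Proof of Lemma 2

We choose the points one at a time. Let $V$ be the finite-dimensional span of the derivatives at the points already chosen, and let $G$ be the projection of $F$ onto $V^\perp$. It suffices to find an interior point of the next open set $O$ at which the vectors $\partial^\alpha G$, $\alpha\in A$, are independent.

Suppose there is none. Near an interior point where their rank is largest, one fixed subfamily is a basis of their span. Express one further member in this basis by solving the Gram system. On a ball $B\subset O$ this gives a relation

$$\mathcal DG=0,\qquad\mathcal D=\sum_{\alpha\in A}b_\alpha(x)\partial^\alpha,$$

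with one coefficient equal to $1$. All coefficients are $C^5$, because $F$ is $C^{10}$.

For $\varphi\in C_c^\infty(B)$, the function $\mathcal D^*\varphi=\sum(-1)^{|\alpha|}\partial^\alpha(b_\alpha\varphi)$ is continuous. Integration by parts gives

$$\int\mathcal D^*\varphi=0,\qquad\int F\,\mathcal D^*\varphi=\int\varphi\,\mathcal DF\in V.$$

Every smaller ball supports some $\varphi$ with $\mathcal D^*\varphi\ne0$. Otherwise $\mathcal D$ would annihilate all polynomials on that ball, and all its coefficients would vanish there.

Take $\dim V+1$ such functions with disjoint supports. Some nontrivial combination $\sigma$ of their images under $\mathcal D^*$ satisfies $\int F\sigma=0$. It also satisfies $\sigma\ne0$ and $\int\sigma=0$, which contradicts completeness. □

### A.3 Proof of Lemma 3

#### A.3.1 Prescribing moments

Take $U$ and $S=\{s_1,\dots,s_b\}$ from Lemma 1. Put $M(\zeta)=(\zeta^\alpha)_{\alpha\in A}$ and $\bar M=\frac1b\sum_iM(s_i)$. We use the classical duality between moments and nonnegative polynomials (Karlin & Studden, 1966).

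The point $\bar M$ is interior to the convex hull of $M(\mathbb R^d)$. Otherwise a supporting hyperplane would give a nonzero polynomial $P\ge0$ of degree at most five with average zero on $S$. A nonnegative polynomial has even degree and is singular at its zeros, so this contradicts Lemma 1.

Choose a full-dimensional simplex in this convex hull with $\bar M$ in its interior. Represent each vertex by a finitely supported probability measure. Barycentric coordinates then define an affine family of probability measures $\pi_v$, supported on one finite set, such that

$$\int M\,d\pi_v=v\qquad\text{whenever }\|v-\bar M\|\le2\delta_0,$$

for some $\delta_0>0$.

The measure $\pi_{\bar M}$ is not supported on $S$. If it were, every $\pi_v$ would be too. Then $\int\partial_1U\,d\pi_v$, a nonconstant affine function of $v$, would vanish on a ball.

Choose disjoint closed balls $B_i$ centered at $s_i$ on which $\nabla^2U$ is uniformly positive definite. Make them small enough that $\|\frac1b\sum_iM(\xi_i)-\bar M\|\le\delta_0$ whenever $\xi_i\in B_i$.

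#### A.3.2 The candidate distributions

Put $t=h^{11/2}$. Our unknowns are points $\xi_{ji}\in B_i$ and a vector $z=(z_{j\alpha})$ with $\|z\|\le Z$. The constant $Z$ is fixed below. Define

$$v_{j\alpha}=\frac1b\sum_i\xi_{ji}^\alpha-\frac{t\,\alpha!}{p_jh^{|\alpha|}}\,z_{j\alpha}.\tag{8}$$

The correction term is $\mathcal O(Z\sqrt h)$, so $\pi_{v_j}$ is defined for small $h$. Let $\mu_{h,j}$ and $\nu_{h,j}$ be the images of $\frac1b\sum_i\delta_{\xi_{ji}}$ and $\pi_{v_j}$ under $\zeta\mapsto a_j+h\zeta$. Form $\mu_h$ and $\nu_h$ as in the statement.

Taylor expansion to order five and equation 8 give

$$p_j\int F\,d(\mu_{h,j}-\nu_{h,j})=t\sum_{\alpha\in A}z_{j\alpha}\partial^\alpha F(a_j)+\mathcal O(h^6).$$

The remainder constant does not depend on $Z$, because the rescaled measures are probability measures on a fixed bounded set. Hence

$$\frac1t\int F\,d(\mu_h-\nu_h)=\sum_{j,\alpha}z_{j\alpha}\partial^\alpha F(a_j)+R(\xi,z),\tag{9}$$

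where $R=\sum_jq_j\int F\,d\mu_{h,j}+\mathcal O(\sqrt h)$. The map $R$ is continuous and is bounded independently of $Z$ and of small $h$.

#### A.3.3 The fixed point

Given $(\xi,z)$, let $z^+$ be the unique vector for which

$$w=\sum_{j,\alpha}z^+_{j\alpha}\partial^\alpha F(a_j)+R(\xi,z)$$

satisfies

$$\langle w,\partial^\alpha F(a_j)\rangle=h^{5-|\alpha|}\partial^\alpha U(0)\qquad(j\le J,\ \alpha\in A).\tag{10}$$

The matrix of this linear system is a fixed Gram matrix, which is invertible by independence. Thus $z^+$ and $w$ are bounded independently of $Z$ and $h$. Fix $Z$ at least as large as the bound on $\|z^+\|$, and then take $h$ small.

By equation 10 and Taylor's theorem,

$$U_j(\zeta):=h^{-5}\langle w,F(a_j+h\zeta)-F(a_j)\rangle=U(\zeta)-U(0)+\mathcal O(h)$$

in the $C^2$ norm on each $B_i$, uniformly in $(\xi,z)$. So $U_j$ has a positive definite Hessian on $B_i$. Its minimizer $\xi_{ji}^+$ on that ball is unique and depends continuously on $(\xi,z)$. It lies within $\mathcal O(h)$ of $s_i$, and is therefore interior.

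The map $(\xi,z)\mapsto(\xi^+,z^+)$ is a continuous self-map of a compact convex set. By Brouwer's theorem it has a fixed point. There, equation 9 gives $g(\mu_h)=tw$, so

$$u_{\mu_h}(a_j+h\zeta)=u_{\mu_h}(a_j)+th^5U_j(\zeta).$$

Every atom of $\mu_h$ is therefore a nondegenerate local minimizer of $u_{\mu_h}$, and $\mu_h$ is a trap.

As $h\to0$, we have $\xi_{ji}\to s_i$ and $v_j\to\bar M$. The rescaled measures converge to the uniform distribution on $S$ and to $\pi_{\bar M}$, which differ. □

### A.4 Proof of Lemma 4

Write $\mu^*=\sum_im_i\delta_{c_i}$ and $u^*=u_{\mu^*}$. Choose $\varrho>0$ so that the closed balls $B_i$ of radius $3\varrho$ around $c_i$ are disjoint and interior, with $\nabla^2u^*$ uniformly positive definite on them. By equation 2, $\mu^*$ is the unique minimizer of $\Phi$ on the compact set

$$\mathcal C=\{\mu:\mu(B_i)=m_i\text{ for all }i\}.$$

Consider any sequence of problems satisfying the hypotheses with $\kappa=\kappa_j\to0$. It suffices to prove the conclusions for all large $j$. Write $\Phi_j$ for the losses. We use the following fact.

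**(∗)** If $\liminf_j\mu_j(B_i)\ge m_i$ for every $i$ and $\limsup_j\Phi_j(\mu_j)\le\Phi(\mu^*)$, then $\mu_j\to\mu^*$. Moreover, the corresponding optimal discriminators $u_j$ converge uniformly to $u^*$.

Indeed, every limit point of $(\mu_j)$ lies in $\mathcal C$, because the balls are closed and $\sum m_i=1$. Its loss is at most $\Phi(\mu^*)$, so it equals $\mu^*$. The second claim follows from uniform convergence of the kernels and uniform continuity of $K$.

#### A.4.1 Local minimizers

Let $\mu_j$ minimize $\Phi_j$ on $\mathcal C$. Then (∗) applies. By equation 2, the mass of $\mu_j$ in $B_i$ is supported on the minimizers of $u_j$ over $B_i$. For large $j$ these lie within $\varrho$ of $c_i$. Hence $\mathcal C$ contains a $W_\infty$ neighborhood of $\mu_j$, and $\mu_j$ is a local minimizer.

For $k=k_j\to\infty$, assign $m_ik+\mathcal O(1)$ of the points to $B_i$, and minimize over the resulting product of balls. Comparison with the configuration at the centers shows that (∗) applies. If a point $x$ were on $\partial B_i$, moving it to $c_i$ would change the loss by

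$$\tfrac1k\big(u_j(c_i)-u_j(x)\big)+\mathcal O(k^{-2}),$$

which is negative for large $j$. So all points are interior to their balls, and the configuration is a local minimizer. This proves (a).

#### A.4.2 Potential function

We use the standard two-timescale potential; see Lin et al. (2020). Suppress the index $j$ and put

$$\theta=\eta/\rho,\qquad g^r=g(\mu_{X^r}),\qquad e_r=\|Y^r-g^r\|,\qquad d_r^2=\tfrac1k\sum_a\|x_a^{r+1}-x_a^r\|^2.$$

Both $\|g^r\|$ and $\|Y^r\|$ are at most $2L$. Hence each point moves at most $2L^2\eta$ in one step. Also $\|g^{r+1}-g^r\|\le Ld_r$, so $e_{r+1}\le(1-\rho)e_r+Ld_r$. Summation and convexity give

$$e_r\le4L(1-\rho)^r+2L^3\theta,\qquad e_{r+1}^2\le(1-\rho)e_r^2+L^2d_r^2/\rho.\tag{11}$$

The function $\langle Y^r,F'\rangle$ has Hessian norm at most $2L^2$. With the optimality condition of the projection, this yields

$$\langle Y^r,g^{r+1}-g^r\rangle\le-d_r^2/\eta+L^2d_r^2.$$

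Therefore $\Phi^r=\frac12\|g^r\|^2$ satisfies

$$\Phi^{r+1}-\Phi^r\le-\frac{d_r^2}\eta+\frac32L^2d_r^2+Le_rd_r\le-\frac{1-3L^2\eta}{2\eta}\,d_r^2+\frac{\eta L^2}2e_r^2.$$

Let $\mathcal P^r=\Phi^r+\frac12\theta L^2e_r^2$. By equation 11,

$$\mathcal P^{r+1}-\mathcal P^r\le-\frac{1-3L^2\eta-L^4\theta^2}{2\eta}\,d_r^2.$$

Since $\eta\le\theta$, the right side is nonpositive once $\theta\le1/(4L^2)$. Using $e_0\le4L$, we obtain

$$\Phi^r\le\Phi^0+8L^4\theta\qquad\text{for all }r.\tag{12}$$

#### A.4.3 No escape

Tag each point that starts within $\varrho$ of some $c_i$. The fraction tagged for $B_i$ tends to $m_i$. Let $T_j\le\infty$ be the first time a tagged point lies outside its ball. Since $\theta_j\to0$, equation 12 shows that (∗) applies to the iterates at any times $r_j<T_j$. It remains to prove that $T_j=\infty$ for large $j$.

Suppose $T_j<\infty$ along a subsequence. The escaping point has traveled at least $2\varrho$, so $\rho_jT_j\ge\varrho/(L^2\theta_j)\to\infty$. By equation 11, $e_{T_j-1}\to0$.

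By (∗), the actual discriminators $v_j=\langle Y^{T_j-1},F'_j\rangle$ then converge uniformly to $u^*$. Their first and second derivatives are uniformly bounded, so their gradients converge uniformly as well.

Just before it escapes, the point $x$ satisfies $2\varrho\le\|x-c_i\|\le3\varrho$. Strong convexity of $u^*$ gives $\langle\nabla v_j(x),x-c_i\rangle\ge c>0$ for large $j$. Its next position $x^+$ therefore satisfies

$$\|x^+-c_i\|^2\le\|x-c_i\|^2-2c\eta_j+4L^4\eta_j^2<\|x-c_i\|^2.$$

This contradicts the escape and proves (b). □

### A.5 Proof of Theorem 1

Any distribution can be approximated by measures $\sum_jp_j\delta_{a_j}$. By Lemma 2 we may take the $a_j$ independent for the limit map $F$. By Lemma 3 with $q=0$, the distributions $\bar\nu$ that have a trap $\mu^*$ are dense.

For such a pair, let $\delta=\frac12\min\{W_1(\mu^*,\bar\nu),\Phi(\mu^*)\}>0$. By continuity there is $\varepsilon>0$ such that equation 5 holds whenever the kernel, the data and the generated distribution are within $\varepsilon$ of $K$, $\bar\nu$ and $\mu^*$. Take $\bar\kappa\le\varepsilon$ from Lemma 4.

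Choose $\kappa\le\bar\kappa/2$ so that the kernel of $F^n$ is within $\bar\kappa$ of $K$ for all $n\ge1/\kappa$. Both conclusions then hold for every $\nu$ with $W_1(\nu,\bar\nu)<\bar\kappa/2$. The union of these balls over all $\bar\nu$ is open and dense. □

### A.6 Proof of Corollary 1

Suppose $F$ is complete. The argument of Section A.5, using only part (a) of Lemma 4, gives a nonempty open set of suitable $\nu$. This set depends only on $F$, and it contains a regular distribution.

Otherwise there is a continuous $\sigma\ne0$ with $\int\sigma=0$ and $\int F\sigma=0$. In case (i), and almost surely in case (ii), we have $\int F^n\sigma=0$ for every $n$. Let $\nu$ be uniform, and let $\mu$ have density $1+\varepsilon\sigma$ for a small $\varepsilon>0$. Then $\mu\ne\nu$ is a global minimizer for every $n$. □

### A.7 Proof of Corollary 2

The kernel $K_1$ has the smooth feature map $G(x)=e^{i\langle\omega,x\rangle}$, viewed in the real Hilbert space of complex $L^2$ functions of $\omega\sim\mathcal N(0,2I)$. Its derivatives $(i\omega)^\alpha G(x)$ are linearly independent at every $x$.

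*Small bandwidths.* Let $D_1,D_2$ be disjoint closed balls in the interior of $\Omega$, with centers $a_1,a_2$. On $D=D_1\cup D_2$, put $F=(G,0)$ on $D_1$ and $F=(0,G)$ on $D_2$. The centers are independent. Lemma 3 with $p=(\frac12,\frac12)$ and $q=(1,-1)$ gives a fixed distribution $\nu$ and a trap $\mu^*$ with

$$\mu^*(D_1)-\nu(D_1)=t>0.$$

For $\sigma\le1$, let $T_\sigma x=a_j+\sigma(x-a_j)$ on $D_j$. The kernel $K_\sigma(T_\sigma x,T_\sigma y)$ equals the kernel of $F$ when $x,y$ lie in the same ball. On pairs in different balls it tends uniformly to zero as $\sigma\to0$.

Apply Lemma 4(a) to $F^n\circ T_\sigma$. There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and all large $n$, this problem has an interior local minimizer with excess mass at least $t/2$ in $D_1$. Its image under $T_\sigma$ is a local minimizer for $(F^n,\nu_\sigma)$, where $\nu_\sigma$ is the image of $\nu$. Its error is at least $\frac t2\operatorname{dist}(D_1,D_2)$.

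*Large bandwidths.* For $\sigma\ge\sigma_0$, apply Lemma 3 to $G$ at the single point $0$ with $h=\ell/\sigma$. Here $\ell>0$ is a sufficiently small constant depending only on $d$. Map the result into $\Omega$ by $x\mapsto a+\sigma x$, where $a$ is the center of the cube. This gives a data distribution and a trap for $K_\sigma$. By the last assertion of Lemma 3, their distance is at least $c\ell$, with $c>0$ depending only on $d$. Lemma 4(a) completes the proof. □

## B Analysis of the examples

### B.1 Proof of Theorem 2

We use a variation-diminishing argument in the tradition of Karlin & Studden (1966). Its only input is Descartes' rule: a nonzero polynomial has at most as many positive zeros, counted with multiplicity, as its coefficients have sign changes.

Shift the interval to $[1,2]$, so that $F_j(t)=c_jt^j$. Let $\mu$ be a local minimizer, and put

$$E(y)=\nu([1,y])-\mu([1,y]),\qquad M_j=\int_1^2y^jE(y)\,dy.$$

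Integration by parts gives

$$\phi(t):=u_\mu'(t)=\sum_{j=0}^{n-1}(j+1)^2c_{j+1}^2M_jt^j.$$

Suppose the loss is positive. Then $\phi\ne0$, so $\mu$ is supported on finitely many local minimizers $t_1<\dots<t_m$ of $u_\mu$.

The *sign word* of a sequence or function lists its signs in order, with zeros deleted and repetitions merged. By a *subword* we mean a subsequence. The function $E$ is nonnegative before $t_1$, nondecreasing between consecutive atoms, and nonpositive after $t_m$. Ignoring finitely many points, its sign word $W$ is thus a subword of $(+-)^m$. Let $V$ be the sign word of $(M_0,\dots,M_{n-1})$.

*Step 1). $V$ is a subword of $W$.* Let $y_1<\dots<y_q$ separate the $q+1$ signs of $E$. Both words alternate. So if the claim fails, there are indices $j_0<\dots<j_q$ such that the signs of $M_{j_i}$ are opposite to the letters of $W$.

Choose a nonzero $P=\sum_ip_it^{j_i}$ vanishing at $y_1,\dots,y_q$. By Descartes' rule its coefficients alternate strictly, and these are its only positive zeros, all simple. Give $p_0$ the first sign of $W$. Then $PE\ge0$ almost everywhere, while $\int PE=\sum_ip_iM_{j_i}<0$. This is a contradiction.

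*Step 2). Counting zeros.* Let $a$ and $a'$ count the adjacent pairs $-+$ and $+-$ in $V$. Let $b$ count the positive zeros of $\phi$ at which $\phi'\ge0$. For a positive zero $z$, let $m_z$ be its multiplicity. Let $\chi_z$ be $1$, $-1$ or $0$ according as $\phi$ crosses upward, crosses downward or keeps its sign.

Descartes' rule gives $\sum m_z\le a+a'$. The signs of $\phi$ near $0$ and $\infty$ are the first and last letters of $V$, so $\sum\chi_z=a-a'$. We always have $m_z+\chi_z\ge0$, and $m_z+\chi_z\ge2$ when $\phi'(z)\ge0$. Hence $b\le a$.

*Step 3). Counting atoms.* Call the right end *exceptional* if $t_m=2$ and $V$ ends with $-$. Call the left end exceptional if $t_1=1$ and $V$ begins with $+$. Let $e$ be the number of exceptional ends.

Every interior atom is counted by $b$. If $t_m=2$, then $\phi(2)\le0$. If in addition the right end is not exceptional, the largest zero of $\phi$ lies in $[2,\infty)$ and is counted by $b$. In the same way, a nonexceptional atom at $1$ gives a counted zero in $(0,1]$. Thus $b\ge m-e$.

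At an exceptional right end, $E$ does not use the last letter of $(+-)^m$, since no interval follows $t_m$. As $V$ ends with $-$, it does not use the preceding $+$ either. The left end is symmetric. So $V$ is a nonempty subword of $(+-)^{m-e}$, which gives $a\le m-e-1$. This contradicts $b\le a$.

The loss is therefore zero, and $\mu$ and $\nu$ share their first $n$ moments. The last step is standard (Kong & Valiant, 2017). By Jackson's theorem, every $1$-Lipschitz function on the interval is uniformly within $\mathcal O(1/n)$ of a polynomial of degree at most $n$. Kantorovich duality then gives $W_1(\mu,\nu)\le C/n$. □

### B.2 Proof of Theorem 3

The use of the Laplacian follows the Coulomb argument of Unterthiner et al. (2018). The weighted estimate below adapts it to finitely many features.

Let $\mu$ be a local minimizer, and let $\tilde\mu$ be its average over the coordinate reflections of $\mathbb T$. Let $p$ be the extended density of $\nu$. Put $J=J_N$ and $Q=J*J\ge0$. Comparing Fourier coefficients in equation 7 gives

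$$-\Delta u_\mu=Q*(\tilde\mu-p).$$

The function $u_\mu$ is even and $2$-periodic in each variable. So every point in the support of $\tilde\mu$ is a local minimizer of $u_\mu$ on $\mathbb T$. Hence

$$Q*\tilde\mu\le Q*p\qquad\text{on the support of }\tilde\mu.\tag{13}$$

Put $s=\sqrt{Q*p}$ and $\psi=J*(\tilde\mu/s)$. Uniformly in $N$, the function $s$ is bounded away from zero and bounded in $C^2$. Also $\|s\|_2=1$. The inequality $2ab\le a^2+b^2$ and equation 13 give

$$\|\psi\|_2^2=\iint\frac{Q(x-y)}{s(x)s(y)}\,d\tilde\mu(x)\,d\tilde\mu(y)\le\int\frac{Q*\tilde\mu}{s^2}\,d\tilde\mu\le1.$$

Since $J$ is even and has second moment $\mathcal O(N^{-2})$,

$$\langle\psi,s\rangle=\int\frac{J*s}s\,d\tilde\mu\ge1-\mathcal O(N^{-2}).$$

It follows that $\|\psi-s\|_2=\mathcal O(1/N)$.

Let $\varphi$ be $1$-Lipschitz on $\Omega$ with $\varphi(0)=0$, and extend it to $\mathbb T$ by reflection. Convolution with $J$ or $Q$ changes a function of bounded Lipschitz constant by $\mathcal O(1/N)$, uniformly. Therefore

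$$\int\varphi\,d\tilde\mu=\langle\varphi s,\psi\rangle+\mathcal O(1/N)=\int\varphi s^2+\mathcal O(1/N)=\int\varphi p+\mathcal O(1/N).$$

The constants depend only on $\nu$ and $d$. Taking the supremum over $\varphi$ gives $W_1(\mu,\nu)=\mathcal O(1/N)=\mathcal O(n^{-1/d})$. □
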